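# The Convergence Curves Admitted by a Filter on the KKT Residual

Claude

*Autonomous unpublished manuscript*

We study how slowly the filter algorithm of Liu, Li, and Wu can converge. Its filter pairs the objective with the KKT residual $V_k$. We consider infinite runs with bounded iterates, multipliers, and directions, and count a restoration phase as one iteration. If the data have Hölder smoothness $s\ge2$ and the constraint Jacobian has rank at least $n-\nu$ at the limit points, with $\nu\ge1$, then $\sum_kV_k^{\nu/s}<\infty$. For $s>\max\{2,\nu\}$, every positive nonincreasing sequence with this property is produced by unit Newton steps on some such problem. For analytic data, only $O(\log(1/\epsilon))$ residuals exceed $\epsilon$. If the steps have length $o(V_k^{1/s})$, the iterates converge to one KKT point, without a constraint qualification or a Łojasiewicz inequality. For $s>2$, steps of length $O(V_k^{1/s})$ do not suffice.

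## 1. Introduction

Filter methods go back to Fletcher and Leyffer [1]. Fletcher et al. [2] showed by an area argument that the infeasibility of the filter entries tends to zero. The slanting envelope used below appears in [3, 4], and the line-search framework is due to Wächter and Biegler [5]. Ulbrich [6] and Ulbrich et al. [7] placed the Lagrangian or its gradient in the filter. Liu, Li, and Wu [8] kept the objective as one component and took the whole KKT residual as the other, in order to avoid the Maratos effect. They give a rate only near a nondegenerate solution. Recently, Dimou [9] bounded by $O(1/\epsilon)$ the outer iterations of a slanting filter method for mixed-integer programming. He also noted a logarithmic bound when an additional funnel condition ties objective differences to the infeasibility.

The two components of the classical filter can vary independently, but those of [8] cannot. A small residual forces the objective to take a nearly critical value, and a smooth problem has few such values. This suggests a question modeled on the one that Greenbaum et al. [10] answered for GMRES: *which convergence curves does this filter admit?*

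In this paper, we study that question for bounded infinite runs. Let $N(\epsilon)$ be the number of iterates with residual above $\epsilon$, let $s\ge2$ be the smoothness of the data, and let $\nu\ge1$ bound the nullity of the constraint Jacobian at the limit points.

1. The residuals satisfy $\sum V_k^{\nu/s}<\infty$ (Theorem 3.4). For $s>\max\{2,\nu\}$, this is the only restriction on a nonincreasing curve (Theorem 4.2). For $2<s<\nu$, the general bound $N(\epsilon)=O(1/\epsilon)$ is attained (Example 4.3).
2. For analytic data, $N(\epsilon)=O(\log(1/\epsilon))$ at any degree of degeneracy, with a constant determined by the multipliers (Theorem 3.5).
3. If the steps are $o(V_k^{1/s})$, the iterates have finite length and $\sum V_k^a<\infty$ for every $a>0$ (Theorem 3.7). For $s>2$, this threshold is sharp (Example 4.4).

Our main outside tool is Yomdin's theorem on nearly critical values of polynomials [11]. Yomdin's estimate for smooth functions would give $N(\epsilon)=O(\epsilon^{-\nu/s})$ under regular constraints. The exact characterization needs the stronger summable estimate of Lemma 3.3, whose closest precedent known to us is the work of Bates and Norton [12] on the gaps between critical values. Convergence of the whole sequence is usually derived from a Łojasiewicz inequality, and it can fail for descent methods on $C^\infty$ functions [13]. Item 3 needs no such inequality. Our examples combine Whitney's Cantor-type construction [14] with the interpolation approach of Cartis et al. [15].

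Section 2 describes the filter and the algorithm. Section 3 contains the convergence results, and Section 4 shows their sharpness.

## 2. The Residual Filter Approach

### 2.1. The Filter Mechanism

Consider the problem

$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad c(x)=0,\qquad c:\mathbb R^n\to\mathbb R^m. \tag{2.1}$$

The columns of $\nabla c$ are the constraint gradients. With $L(x,\lambda)=f(x)+\lambda^Tc(x)$, the residual is

$$V(x,\lambda)=\|c(x)\|+\|\nabla_xL(x,\lambda)\|.$$

Norms are Euclidean unless indicated. We write $f_k=f(x_k)$ and $V_k=V(x_k,\lambda_k)$, and we allow any rule for the multiplier estimates $\lambda_k$.

Fix $\beta,\gamma\in(0,1)$. A pair $(V_k,f_k)$ is *acceptable* to a filter if, for every entry $(V_l,f_l)$,

$$V_k\le\beta V_l\quad\text{or}\quad f_k\le f_l-\gamma V_k. \tag{2.2}$$

Deleting dominated entries does not change this test.

*Definition 2.1.* A sequence of pairs $(V_k,f_k)$ with $V_k>0$ is *admissible* if (2.2) holds whenever $l<k$.

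### 2.2. The Filter Analysis

We refine the area argument of [2] by using the hyperbolic area $dt\,du/u^2$ on the half-plane $u>0$. To each pair we attach the tile

$$T_k=(f_k,\ f_k+\gamma V_k)\times(V_k,\ V_k/\beta).$$

**Lemma 2.2.** *The tiles of an admissible sequence are disjoint, and each has hyperbolic area $\gamma(1-\beta)$. Hence, for every interval $I$ and $0<\epsilon<\epsilon'$,*

$$\#\{k:\ \epsilon<V_k\le\epsilon',\ f_k\in I\}\le\frac{|I|+\gamma\epsilon'}{\gamma(1-\beta)\epsilon}. \tag{2.3}$$

*Proof.* The first alternative in (2.2) separates $T_k$ from $T_l$ in the variable $u$, and the second separates them in $t$. The area of $T_k$ is $\gamma V_k(1/V_k-\beta/V_k)$. The tiles counted in (2.3) lie in $I'\times(\epsilon,\infty)$ for an interval $I'$ of length $|I|+\gamma\epsilon'$, and this set has area $|I'|/\epsilon$. □

### 2.3. The Algorithm

The search direction solves

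$$W_kd_k+\nabla c(x_k)\lambda_k^+=-\nabla f(x_k),\qquad\nabla c(x_k)^Td_k=-c(x_k), \tag{2.4}$$

where $W_k$ is the Hessian of the Lagrangian or an approximation to it. Put $\pi_k=-\nabla f(x_k)^Td_k$. The switching and Armijo conditions are

$$\pi_k>0,\qquad\alpha\pi_k^{e_1}>\delta V_k^{e_2},\qquad f(x_k+\alpha d_k)\le f_k-\eta\alpha\pi_k. \tag{2.5}$$

*Algorithm 2.3* (Liu, Li, and Wu [8]).

*Step 1.* Choose $(x_0,\lambda_0)$, $\tau\in(0,1)$, $\eta\in(0,1/2)$, $\delta>0$, $e_2>1$, and $e_1\ge2e_2$. Start with the filter $\{(V^{\max},f_0)\}$, where $V^{\max}\ge V_0$.

*Step 2.* Stop if $V_k=0$. Solve (2.4), and go to Step 4 if it has no solution.

*Step 3.* Try $\alpha=1,\tau,\tau^2,\ldots$ down to a threshold $\alpha_k^{\min}<1$. If (2.5) holds, accept $x_k+\alpha d_k$ as an *$f$-type step*. Otherwise, if its pair is acceptable, accept it and add the pair to the filter. If no trial point is accepted, go to Step 4; otherwise go to Step 5.

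*Step 4 (restoration).* Find $(x_{k+1},\lambda_{k+1})$ with an acceptable pair and add that pair to the filter, or stop with failure.

*Step 5.* Increase $k$ and return to Step 2.

*Remark 2.4.* The value of $\alpha_k^{\min}$ plays no role below. We require restoration to end at an acceptable point, as described in [8, Section 2.2]. No convergence result of [8] is used.

## 3. Convergence Analysis

### 3.1. Convergence of the Residuals

For real $s\ge2$, put $p=\lceil s\rceil-1$. A function is *$s$-smooth* if its derivatives of order $p$ exist and are locally Hölder continuous with exponent $s-p$.

*Assumption A1.* The run is infinite, the iterates lie in a compact set $S$, and $\|\lambda_k\|\le M_\lambda$ and $\|d_k\|\le M_d$ for positive constants $M_\lambda,M_d$.

*Assumption A2.* The functions $f$ and $c$ are $s$-smooth on an open set containing $S$.

**Lemma 3.1.** *Under A1 and A2, only finitely many steps are $f$-type. Thus a tail of $\{(V_k,f_k)\}$ is admissible, $N(\epsilon):=\#\{k:V_k>\epsilon\}=O(1/\epsilon)$, and $V_k\to0$.*

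*Proof.* Put $M=M_d+M_\lambda$ and $\bar V=\sup_kV_k$. By (2.4),

$$\pi_k=-\nabla_xL(x_k,\lambda_k)^Td_k-\lambda_k^Tc(x_k)\le MV_k. \tag{3.1}$$

At an $f$-type step, (2.5) therefore gives $V_k>V_*:=(\delta/M^{e_1})^{1/(e_1-e_2)}$, and

$$f_k-f_{k+1}\ge\eta\alpha\pi_k\ge\eta\delta V_*^{e_2}(M\bar V)^{1-e_1}.$$

Since $f$ is bounded on $S$, each string of consecutive $f$-type steps is finite. A maximal string starts either at $x_0$ or at an iterate that entered the filter with residual above $V_*$. The iterates that enter the filter form an admissible sequence, so by (2.3) there are finitely many strings. The remaining claims follow from (2.3). □

We use Yomdin's theorem [11] in the following form; see also [16, Theorem 2.3]. *If $P$ is a polynomial of degree at most $q$ in $\ell$ variables and $\sigma>0$, then the set*

$$\{P(u):u\in[-1,1]^\ell,\ \|\nabla P(u)\|\le\sigma\}$$

*is covered by $C(\ell,q)$ intervals of length $\sigma$.*

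We say that a map $g$ is *$(q,\epsilon)$-polynomial* on a ball of radius $r$ if some polynomial map $P_g$ of degree at most $q$ satisfies $\|g-P_g\|+r\|\nabla(g-P_g)\|\le\epsilon$ on the ball.

**Lemma 3.2.** *Let $B\ge1$. Let $g$ and $h$, with values in $\mathbb R$ and $\mathbb R^m$, be $(q,\epsilon)$-polynomial on a ball of radius $r$ in $\mathbb R^\ell$. Consider the points $y$ of the ball such that*

$$\|h(y)\|\le B\epsilon,\qquad r\|\nabla g(y)+\nabla h(y)\lambda\|\le B\epsilon\quad\text{for some }\|\lambda\|\le B.$$

*Their values $g(y)$ are covered by $K_0(\ell,m,q,B)$ intervals of length $\epsilon$.*

*Proof.* Let $y_0$ be the center, and put

$$P(u,\mu)=P_g(y_0+ru)+B\mu^TP_h(y_0+ru).$$

At $u=(y-y_0)/r$ and $\mu=\lambda/B$, we have

$$\|\nabla_uP\|\le(2B+1)\epsilon,\quad\|\nabla_\mu P\|\le B(B+1)\epsilon,\quad|P-g(y)|\le(B^2+B+1)\epsilon.$$

Apply Yomdin's theorem to $P$. □

Applying Lemma 3.2 to every cube of a grid bounds each term of the series in the next lemma. To sum the series, we show that only cubes near the edge of the nearly critical set need to be counted.

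**Lemma 3.3.** *Let $\nu\ge1$ and $B\ge1$, let $D\subset\mathbb R^\nu$ be compact, and let $g,h$ be $s$-smooth on $\mathbb R^\nu$ with compact support. Put $r_j=2^{-j}$ and*

$$E_j=\{y\in D:\ \|h(y)\|\le Br_j^s,\ \ \|\nabla g(y)+\nabla h(y)\lambda\|\le Br_j^{s-1}\text{ for some }\|\lambda\|\le B\}.$$

*Let $M_j$ be the least number of intervals of length $r_j^s$ that cover $g(E_j)$. Then $\sum_{j\ge0}r_j^\nu M_j<\infty$.*

*Proof.* Constants are independent of $j$. Consider the closed dyadic cubes of side $r=r_j$, and call a cube *occupied* if it meets $E_j$. Put $H=2\nu p^2$, and let $Q^*$ be the cube concentric with $Q$ of side $(2H+1)r$. Call $Q$ *deep* if all dyadic cubes of side $r$ in $Q^*$ are occupied. Call it *shallow* if it is occupied but not deep. Let $b_j$ be the number of shallow cubes.

(a) *We have $\sum r_j^\nu b_j<\infty$.* For each shallow $Q$, choose an unoccupied cube $Q'\subset Q^*$. No cube is chosen more than $(2H+1)^\nu$ times. Let $G_j$ be the union of the concentric half-size copies of the chosen cubes. Then $r_j^\nu b_j\le C|G_j|$, and

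$$r_j/4\le\operatorname{dist}_\infty(y,E_j)\le(H+1)r_j\qquad(y\in G_j).$$

The sets $E_j$ decrease with $j$. Hence $y\in G_i\cap G_j$ with $i>j$ implies $r_j/4\le(H+1)r_i$. So the sets $G_j$ have bounded overlap. They lie in a fixed bounded set, which proves the claim.

(b) *On a deep cube $Q$, we have $\|\nabla g\|\le Cr^{s-1}$.* Form a set $Y$ by choosing a point of $E_j$ in each dyadic cube of $Q^*$. For a polynomial $P$ of degree at most $p$, Markov's inequality gives

$$\max_{Q^*}|\partial_iP|\le\frac{2p^2}{(2H+1)r}\max_{Q^*}|P|.$$

Each point of $Q^*$ is within $\ell^\infty$ distance $r$ of $Y$. By the choice of $H$, it follows that

$$\max_{Q^*}|P|\le2\max_Y|P|. \tag{3.2}$$

The degree-$p$ Taylor polynomial of $h$ at the center of $Q$ is $O(r^s)$ on $Y$, hence on $Q^*$. By Markov's inequality and Taylor's theorem, $\nabla h=O(r^{s-1})$ on $Q^*$. The definition of $E_j$ now gives $\nabla g=O(r^{s-1})$ on $Y$. Applying (3.2) to the partial derivatives of the Taylor polynomial of $g$ proves the claim.

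(c) *Reduction to components.* By Taylor's theorem and Lemma 3.2, each shallow cube contributes $O(1)$ intervals to $M_j$. Let $U$ range over the connected components of the union of the deep cubes. Let $n_U\ge1$ be the number of cubes of $U$ that meet $\partial U$. Each such cube touches a cube that is not deep. That neighbor is occupied, hence shallow, and so $\sum_Un_U\le3^\nu b_j$. Since each $g(U)$ is an interval,

$$M_j\le Cb_j+r^{-s}\sum_U|g(U)|. \tag{3.3}$$

(d) *The case $\nu\ge2$.* We show that $|g(U)|\le Cr^sn_U$. By (b), the measure of $g(\partial U)$ is at most $Cr^sn_U$. Since $\nu\ge2$, the compact sets $U$ and $\partial U$ have the same projection on each coordinate axis. These projections are intervals, so $\operatorname{diam}U\le\sqrt\nu\,rn_U$.

Every component $O$ of $\mathbb R^\nu\setminus U$ has connected boundary. Indeed, $\overline O$ and $\mathbb R^\nu\setminus O$ are connected unions of grid cubes, with union $\mathbb R^\nu$ and intersection $\partial O$. The Mayer–Vietoris sequence and $H_1(\mathbb R^\nu)=0$ show that this intersection is connected.

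Now join $y,y'\in U$ by a segment. It splits into finitely many closed pieces in $U$ and open pieces outside $U$. By (b), the images of the closed pieces under $g$ have total length at most $Cr^{s-1}\operatorname{diam}U$. The two ends of an open piece lie in one connected set $\partial O\subset\partial U$. Thus all numbers between the values of $g$ at these ends belong to $g(\partial U)$. Therefore

$$|g(y)-g(y')|\le Cr^{s-1}\operatorname{diam}U+|g(\partial U)|\le Cr^sn_U.$$

So $M_j\le Cb_j$ by (3.3), and (a) applies.

(e) *The case $\nu=1$.* Let $U_j$ be the union of the deep intervals of length $r_j$. By (3.3),

$$r_jM_j\le Cr_jb_j+\int_{U_j}r_j^{1-s}|g'(y)|\,dy.$$

For fixed $y$, the integrand grows geometrically in $j$, and by (b) it is at most $C$ whenever $y\in U_j$. Its sum over those $j$ is therefore bounded uniformly in $y$. The sets $U_j$ lie in a fixed bounded interval, so the integrals are summable. □

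We can now prove the first main result.

**Theorem 3.4.** *Suppose A1 and A2 hold. Let $1\le\nu\le n$, and suppose that $\operatorname{rank}\nabla c\ge n-\nu$ at every limit point of $\{x_k\}$. Then*

$$\sum_kV_k^{\nu/s}<\infty.$$

*In particular, $N(\epsilon)=o(\epsilon^{-\nu/s})$ and $\min_{i\le k}V_i=o(k^{-s/\nu})$.*

The choice $\nu=n$ is always allowed and requires no constraint qualification.

*Proof.* By Lemma 3.1, we may assume that the sequence is admissible and that $V_k\le1$. By compactness, it suffices to sum over the iterates in some neighborhood of an arbitrary limit point $\bar x$. Note that $c(\bar x)=0$.

Choose $n-\nu$ constraints with independent gradients at $\bar x$, and use their values $w$ as local coordinates. This gives an $s$-smooth chart $x=\Phi(y,w)$ near a product of closed balls $D\times D'$, where $D\subset\mathbb R^\nu$ and $D'$ is centered at $0$. Put

$$g(y)=f(\Phi(y,0)),\qquad h(y)=c(\Phi(y,0)),$$

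and cut these functions off outside a neighborhood of $D$.

If $x_k=\Phi(y_k,w_k)$, then $\|w_k\|\le V_k$. The data and their gradients are locally Lipschitz and $\lambda_k$ is bounded, so

$$|f_k-g(y_k)|+\|h(y_k)\|+\|\nabla g(y_k)+\nabla h(y_k)\lambda_k\|\le CV_k.$$

Take $B\ge\max\{1,C,M_\lambda\}$ in Lemma 3.3. If $r_{j+1}^s<V_k\le r_j^s$, then $y_k\in E_j$, and $f_k$ lies in one of $M_j$ intervals of length $O(r_j^s)$. By (2.3), there are $O(M_j)$ such indices. They contribute $O(r_j^\nu M_j)$ to the sum, which therefore converges.

The last two claims follow because the decreasing rearrangement of a positive summable sequence is $o(1/k)$. □

**Theorem 3.5.** *Suppose A1 holds and $f,c$ are real analytic near $S$. Then $f$ takes finitely many values $t_1,\ldots,t_J$ at the limit points of $\{(x_k,\lambda_k)\}$. If $\Lambda_i$ is the largest multiplier norm among the limit points with value $t_i$, then*

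$$\limsup_{\epsilon\to0}\frac{N(\epsilon)}{\ln(1/\epsilon)}\le\frac1{1-\beta}\sum_{i=1}^J\Bigl(1+\frac{2\Lambda_i}{\gamma}\Bigr). \tag{3.4}$$

*Proof.* A limit point $(\bar x,\bar\lambda)$ is a critical point of $L$ in both variables. The Łojasiewicz gradient inequality [17] (see also [13]) gives $\theta\in(0,1)$ and $C$ such that, near this point,

$$|L(x,\lambda)-f(\bar x)|^\theta\le C\|\nabla L(x,\lambda)\|\le CV(x,\lambda).$$

Since $f=L-\lambda^Tc$, for each $\zeta>0$ there is a neighborhood on which

$$|f(x)-f(\bar x)|\le(\|\bar\lambda\|+\zeta)V(x,\lambda).$$

Thus $f$ is locally constant on the compact set of limit points, and so takes finitely many values there.

Put $a_i=\Lambda_i+\zeta$. For all large $k$, we have $V_k\le1$ and $|f_k-t_i|\le a_iV_k$ for some $i$. If also $V_k>\epsilon$, the tile $T_k$ lies in

$$\{(t,u):\ -a_iu<t-t_i<(a_i+\gamma)u,\ \ \epsilon<u<1/\beta\}.$$

This set has hyperbolic area $(2a_i+\gamma)\ln(1/(\beta\epsilon))$. Apply Lemmas 2.2 and 3.1, and let $\zeta\to0$. □

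The exponent $\theta$ does not appear in (3.4).

### 3.2. Convergence of the Iterates

The preceding theorems allow arbitrary jumps. When the steps are short, the dimension drops out of the rate.

*Assumption A3.* One of the following holds for the steps, including those made by restoration:

(i) $\|x_{k+1}-x_k\|=o(V_k^{1/s})$;

(ii) $s$ is an integer, $f$ and $c$ are $s$ times continuously differentiable near $S$, and $\|x_{k+1}-x_k\|=O(V_k^{1/s})$.

**Lemma 3.6.** *Suppose A1–A3 hold, and let $0<a\le1/s$. There are $C_0>1$ and $k_1$ such that every finite set $I$ of consecutive indices beyond $k_1$ satisfies*

$$\sum_{k\in I}V_k^a\le C_0\max_{k\in I}V_k^a. \tag{3.5}$$

*Proof.* Discard finitely many iterates so that the sequence is admissible. Lemma 3.2 and (2.3) give an integer $K\ge1$ with the following property:

($*$) If $f$ and $c$ are $(\lceil s\rceil,\epsilon)$-polynomial on a ball of radius at most $1$, then at most $K$ indices have $x_k$ in that ball and $\epsilon/2<V_k\le\epsilon$.

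Put $C_0=2K/(1-2^{-a})$, and choose an integer $q\ge1$ with $(qK+1)2^{-qa}\le1/2$. There are $\kappa,v_1>0$ and $k_1$ such that:

- $V_k\le v_1$ and $\|x_{k+1}-x_k\|\le\kappa V_k^{1/s}$ for $k\ge k_1$;
- for $0<v\le v_1$, the radius $r=\kappa C_0v^{1/s}$ is at most $1$, and $f,c$ are $(\lceil s\rceil,2^{-q}v)$-polynomial on every ball of radius $r$ centered in $S$.

Indeed, in case (i) the Taylor error is $O(r^s)$, and $\kappa$ may be taken as small as we wish. In case (ii), $\kappa$ is fixed, but the error of the degree-$s$ Taylor polynomial is $o(r^s)$, uniformly on $S$.

We prove (3.5) by induction on $|I|$. The case $|I|=1$ is clear. Let $v=\max_IV_k$, and let $I'$ be $I$ without its last index. By the induction hypothesis,

$$\sum_{k\in I'}\|x_{k+1}-x_k\|\le\kappa v^{1/s-a}\sum_{k\in I'}V_k^a\le\kappa C_0v^{1/s}.$$

Thus all iterates indexed by $I$ lie in the ball of radius $r$ about the first one.

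By ($*$), each band $(2^{-i-1}v,2^{-i}v]$ with $0\le i<q$ contains at most $K$ of their residuals. Together these bands contribute at most $Kv^a/(1-2^{-a})=C_0v^a/2$ to the sum.

Remove the corresponding indices; there is at least one. What remains consists of at most $qK+1$ shorter strings, on each of which $V_k\le2^{-q}v$. By induction, they contribute at most

$$(qK+1)\,C_0\,2^{-qa}v^a\le C_0v^a/2.$$

Adding the two bounds gives (3.5). □

**Theorem 3.7.** *Suppose A1–A3 hold. Then $\sum_kV_k^a<\infty$ for every $a>0$. Moreover, $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a KKT point. If $V_k$ is eventually nonincreasing, then $V_k$ and $x_k$ converge R-linearly.*

*Proof.* Lemma 3.6 gives summability for $a\le1/s$, and hence for all $a>0$. The case $a=1/s$ and A3 give finite length. The limit is a KKT point because $V_k\to0$ and $\lambda_k$ is bounded.

In the monotone case, put $\sigma_k=\sum_{i\ge k}V_i^{1/s}$. For large $k$, (3.5) gives $\sigma_k\le C_0(\sigma_k-\sigma_{k+1})$. So $\sigma_k$ decreases geometrically. It bounds $V_k^{1/s}$ and, up to a constant, the distance from $x_k$ to the limit. □

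For line-search steps, A3 follows from the bounds used in [8, (3.1)].

**Corollary 3.8.** *Suppose A1 holds and $f,c$ are twice continuously differentiable near $S$. Suppose that $\lambda_k^+$ is bounded and $d_k^TW_kd_k\ge m_W\|d_k\|^2$ for some $m_W>0$. If the restoration steps, if any, have length $O(V_k^{1/2})$, then all conclusions of Theorem 3.7 hold.*

*Proof.* By (2.4) and (3.1),

$$m_W\|d_k\|^2\le d_k^TW_kd_k=\pi_k+(\lambda_k^+)^Tc(x_k)\le CV_k.$$

Hence A3(ii) holds with $s=2$. □

## 4. Worst-Case Examples

Most examples below have the form

$$\min_{(y,w)\in\mathbb R^\nu\times\mathbb R^m}\ g(y)+\tfrac12\|w\|^2\quad\text{subject to}\quad w=0. \tag{4.1}$$

A *Newton run* is a run of Algorithm 2.3 on (4.1) that satisfies A1, uses $\lambda_k=0$ and the exact Hessian, accepts every unit step, and never calls restoration. The Hessians are required to be positive definite at the iterates, though not uniformly so.

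**Lemma 4.1.** *Let $s>2$, let $\{y_k\}\subset\mathbb R^\nu$ be bounded, and let $\{(v_k,t_k)\}$ be admissible. Suppose that*

$$|t_k-t_l|+v_k+v_l\le C\|y_k-y_l\|^s\qquad(k\ne l). \tag{4.2}$$

*Then, for some $s$-smooth $g$, the points $(y_k,0)$ form a Newton run with $V_k=v_k$.*

*Proof.* Put $\Delta_k=y_{k+1}-y_k$, $\mu_k=v_k/\|\Delta_k\|$, and

$$P_k(y)=t_k-\mu_k\Delta_k^T(y-y_k)+\tfrac12\mu_k\|y-y_k\|^2.$$

By (4.2), $\mu_k=O(v_k^{1-1/s})$. For $k\ne l$ and $\rho=\|y_k-y_l\|$, we therefore have $v_k,v_l=O(\rho^s)$ and $\mu_k,\mu_l=O(\rho^{s-1})$. Since $\rho$ is bounded, the derivatives of order $i\le p$ of $P_k-P_l$ at $y_l$ are $O(\rho^{s-i})$.

These estimates and the boundedness of the coefficients are the hypotheses of Whitney's extension theorem [18, Chapter VI, Theorem 4], after extending the data by continuity to the closure of $\{y_k\}$. The theorem gives an $s$-smooth $g$ whose degree-$p$ Taylor polynomial at $y_k$ is $P_k$. Since $p\ge2$,

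$$g(y_k)=t_k,\qquad\nabla g(y_k)=-\mu_k\Delta_k,\qquad\nabla^2g(y_k)=\mu_kI.$$

Thus $V_k=v_k$, and (2.4) gives $d_k=(\Delta_k,0)$ and $\lambda_k^+=0$. By admissibility, the unit trial point satisfies (2.2) for all earlier pairs, and also for $(V^{\max},t_0)$. Step 3 therefore accepts it. □

**Theorem 4.2.** *Let $\nu\ge1$ and $s>\max\{2,\nu\}$. For a positive nonincreasing sequence $\{v_k\}$, the following are equivalent:*

(i) $\sum_kv_k^{\nu/s}<\infty$;

(ii) *$\{v_k\}$ is the residual sequence of a run satisfying A1 on an $s$-smooth problem with $n-m=\nu$ and linearly independent constraint gradients;*

(iii) *$\{v_k\}$ is the residual sequence of a Newton run with $s$-smooth $g$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 3.4.

Assume (i), and put $t_k=\gamma\sum_{i>k}v_i$. The second alternative in (2.2) then holds for all $l<k$. It remains to find bounded points $y_k$ that satisfy (4.2).

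Split the indices into consecutive blocks $I_0,I_1,\ldots$ with $|I_j|=2^{\nu j}$. Let $\bar v_j$ be the first term in $I_j$, and let $\sigma_j$ be the sum of all terms from $I_j$ onward. Comparing $\bar v_j$ with the terms of $I_{j-1}$ gives

$$\sum_j2^{\nu j}\bar v_j^{\nu/s}<\infty.$$

Hence $\bar v_j=O(2^{-sj})$ and $\sigma_j=O(2^{-(s-\nu)j})$.

Define $A_0=0$ and $A_{i+1}=2A_i+2^{\nu(i+1)/s}$. Since $s>\nu$, we have $A_j=O(2^j)$. Write an integer $0\le b<2^{\nu j}$ in base $2^\nu$, with digits $\omega_0,\ldots,\omega_{j-1}$, least significant first. Identify each digit with the vector of its bits in $\{0,1\}^\nu$, and set

$$\phi(b)=\sum_{i<j}(A_{i+1}-A_i)\,\omega_i\in[0,A_j]^\nu.$$

If $i$ is the highest position at which $b$ and $b'$ differ, then

$$\|\phi(b)-\phi(b')\|_\infty\ge A_{i+1}-2A_i=2^{\nu(i+1)/s}\ge|b-b'|^{1/s}. \tag{4.3}$$

Put $R_j=A_j\bar v_j^{1/s}+\sigma_j^{1/s}$. The estimates above give $\sum R_j^\nu<\infty$. So cubes of sides $3R_j$ can be placed in a bounded set with disjoint interiors. To do this, round their sides up to powers of two and insert them, largest first, as dyadic subcubes of a dyadic cube whose volume exceeds their total volume.

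For $k\in I_j$ in position $b$, let $y_k$ be $\bar v_j^{1/s}\phi(b)$, translated with its block into the concentric cube of side $R_j$ inside the $j$th cube.

If $k,l\in I_j$, the left side of (4.2) is at most $3|k-l|\bar v_j$, and (4.3) applies. If $k\in I_j$ and $l$ belongs to a later block, the left side is at most $3\sigma_j\le3R_j^s$, while $\|y_k-y_l\|\ge R_j$. Thus (4.2) holds with $C=3$, and Lemma 4.1 gives (iii). □

*Example 4.3 (low smoothness).* Let $2<s<\nu$ and $q=2^{-\nu/s}<1/2$. Fix a bijection $e$ from $\{0,\ldots,2^\nu-1\}$ to $\{-1,1\}^\nu$, and an integer $j_0$ with $2^{-\nu j_0}\le\beta$. For every word $\omega=(\omega_1,\ldots,\omega_j)$ in this alphabet whose length is a positive multiple of $j_0$, set

$$y_\omega=\sum_{i\le j}q^ie(\omega_i),\qquad t_\omega=\sum_{i\le j}\omega_i2^{-\nu i},\qquad v_\omega=2^{-\nu j}/\gamma.$$

Order the words by increasing length, and those of equal length by decreasing $t_\omega$. The resulting sequence is admissible.

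If the longest common prefix of two distinct words has length $i$, their points are at distance at least $q^{i+1}(1-2q)/(1-q)$. The left side of (4.2) is then at most $(1+2/\gamma)q^{si}$. Lemma 4.1 gives a Newton run with $N(\epsilon)\asymp1/\epsilon$ and $\sum V_k=\infty$.

Together with Theorem 3.4, this shows for $s>2$ that the filter forces $\sum V_k<\infty$ on all $s$-smooth problems with $\nu$ degrees of freedom and regular constraints exactly when $s\ge\nu$.

*Example 4.4 (the step-length threshold).* Let $s>2$ and $\nu=2$. For $k\ge3$, put

$$v_k=k^{-s},\qquad t_k=\gamma\sum_{i>k}v_i,\qquad y_k=\Bigl(1+\frac1{\ln k}\Bigr)(\cos\ln k,\ \sin\ln k).$$

If $k<l\le2k$, then $\|y_k-y_l\|\ge\sin\ln(l/k)\ge(l-k)/(4k)$, and the left side of (4.2) is at most $3(l-k)k^{-s}$. If $l>2k$, then $\|y_k-y_l\|\ge\ln2/\ln^2(2k)$, and the left side is $O(k^{1-s})$. So (4.2) holds in both cases.

The resulting Newton run has steps of length $O(1/k)=O(V_k^{1/s})$, and every point of the unit circle is a limit point of $\{y_k\}$. Hence $o$ cannot be replaced by $O$ in A3(i).

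*Example 4.5 (the analytic constant).* Take $f(y,w)=y^2/2+\Lambda w$ and $c(y,w)=w$ on $\mathbb R^2$, with $\Lambda>0$ and $\lambda=-\Lambda$. For $|\sigma|\le1$, the point $((1-|\sigma|)v,\sigma v)$ has residual $v$ and objective value $\sigma\Lambda v+O(v^2)$.

Let $q=\lceil2\Lambda/\gamma\rceil$. For each $v=v_0\beta^j$ in turn, list the points given by $q$ equally spaced values of $\sigma$ from $1$ down to $-1$ (only $\sigma=1$ if $q=1$). Since $(q-1)\gamma<2\Lambda$, this sequence is admissible for small $v_0$. It satisfies

$$\frac{N(\epsilon)}{\ln(1/\epsilon)}\to\frac{\lceil2\Lambda/\gamma\rceil}{\ln(1/\beta)}.$$

For the values $\beta=0.99$ and $\gamma=10^{-4}$ used in [8], and $\Lambda\ge1$, this is within one percent of (3.4). This example concerns what the filter admits; we do not claim that the line search generates these points.

*Remark 4.6.* Our bounds count iterations, not the work inside restoration. Take $f(x)=x^4/4$ and $W_k=1$, with no constraints, and let $x_k$ be small with its pair in the filter. The switching condition fails. Every trial point has residual above $\beta|x_k|^3$ and reduces $f$ by at most $x_k^6<\gamma\beta|x_k|^3$. All trial points are therefore rejected, and the logarithmic count in Theorem 3.5 is achieved entirely by restoration. We have not characterized nonmonotone curves, or the monotone curves in the borderline case $s=\nu$.
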